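# The Price of Monotone Improvement in Matrix Games with Observed Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A last-iterate guarantee bounds the duality gap of the played strategies by a decreasing function of time, but allows the gap itself to rise. We determine the cost of forbidding this in unknown $d\times d$ zero-sum games with bandit feedback and observed actions, where the unconstrained minimax rate is $\widetilde\Theta(\sqrt{d/t})$. If the gap may never increase, the optimal rate is $\widetilde\Theta(d/\sqrt t)$. If it may exceed its best earlier value by a factor $1+\kappa$, with $\kappa\in[0,1]$, the optimal rate is $\widetilde\Theta\big(\sqrt{d/((\kappa+1/d)t)}\big)$. If neither player's exploitability may increase, the exponent of $t$ changes: the optimal anytime rate is $\widetilde\Theta(d/\sqrt t+(d/t)^{1/3})$. Our algorithms use $\mathcal O(d)$ time and memory per round.

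## 1 Introduction

When strategies are deployed while they are being learned, one would like each to be at least as good as the one it replaces. We examine this requirement for self-play in an unknown zero-sum game with $d$ actions per player. Each round reveals the two sampled actions and one noisy payoff.

In this model, Hait et al. (2026) bounded the duality gap at every round $t$ by $\widetilde{\mathcal O}(d^2/\sqrt t)$. Zhang (2026) improved this to $\widetilde{\mathcal O}(\sqrt{d/t})$, which matches the lower bound for $d$-armed bandits. By that measure, a game is no harder than a bandit.

Zhang's algorithm may lose ground in order to learn. A phase starts from a pair with gap at most $\varepsilon$, and is allowed gap $5\varepsilon/4$ on its way to $\varepsilon/2$. Relative to the actual starting gap, the loss is unbounded: in matching pennies, the algorithm starts at the equilibrium and leaves it.

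A bandit learner needs no such allowance. Successive elimination keeps its rate if eliminations are postponed until the current uniform mixture is certified to be worse than every arm that would remain. This leads to our question:

> *Must self-play get worse before it gets better, and what does it cost to prevent this?*

**Table 1.** High-probability rates with observed actions, omitting logarithms and truncation at a constant.

| Work | Requirement on the played strategies | Gap at round $t$ | Optimal |
|---|---|---|---|
| Hait et al. (2026) | None | $d^2/\sqrt t$ | No |
| Zhang (2026) | None | $\sqrt{d/t}$ | Yes |
| **Theorems 1, 2** | Gap within a factor $1+\kappa$ of its best earlier value | $\sqrt{d/((\kappa+1/d)t)}$ | Yes |
| **Theorems 1, 2** | Gap never increases | $d/\sqrt t$ | Yes |
| **Theorems 3, 4** | Neither exploitability increases | $d/\sqrt t+(d/t)^{1/3}$ | Yes, among anytime bounds |

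**Our results.** Self-play with a nonincreasing gap is possible at rate $t^{-1/2}$. However, it needs $\widetilde\Theta(d^2/\varepsilon^2)$ rounds to reach gap $\varepsilon$, as many as estimating every payoff. A relative overshoot $\kappa\in[1/d,1]$ reduces this to $\widetilde\Theta(d/(\kappa\varepsilon^2))$. Thus the gap can be kept within one percent of its best earlier value at the minimax rate, whereas any overshoot polynomially small in $d$ rules that rate out.

Protecting each player separately is harder, and the best anytime exponent falls from $1/2$ to $1/3$. This remains true if each player may overshoot by any fixed factor.

**Technical ideas.** The lower bounds exploit the fact that one player can learn only about actions that the other is willing to play. Finding the answer to a dangerous column requires the column player to use it, which becomes costly precisely when an answer exists.

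For the upper bounds, we mix a small amount of an auxiliary learner's history into a baseline. We control variance with a form of Zhang's ratio correction, and we add a constant inflow to every weight. The inflow makes every interval of the auxiliary history nearly optimal, so the gap cannot rebound after an accidental improvement. It also gives each action probability inversely proportional to its suboptimality, so the next baseline explores without being perturbed.

## 2 Preliminaries

**Notation.** We write $\Delta_d$ for the probability simplex, $|w|$ for the $\ell_1$ norm, and $c^-=\max\{-c,0\}$. The index $i$ denotes a row, $j$ a column, and $a$ an action of either player. A pair $z=(x,y)$ is viewed as a vector indexed by all $2d$ actions. For $\kappa\in[0,1]$, put $\bar\kappa=\kappa+1/d$.

**Problem formulation.** We use the model of Zhang (2026). The matrix $A\in[-1,1]^{d\times d}$ is unknown, $d\ge2$, and the row player minimizes $x^\top Ay$. The pair $(x_t,y_t)\in\Delta_d^2$ is a function of the common history. In particular, the first pair is fixed. The players independently draw $I_t\sim x_t$ and $J_t\sim y_t$. Both see these actions and a payoff $R_t\in[-1,1]$ whose conditional mean is $A_{I_tJ_t}$.

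Let $v$ be the value of the game. Define the advantages of the actions against $z=(x,y)$ by
$$f_i(z)=v-(Ay)_i,\qquad f_j(z)=(A^\top x)_j-v.$$
The exploitabilities $\operatorname{Expl}(x)=\max_jf_j(z)$ and $\operatorname{Expl}(y)=\max_if_i(z)$ are nonnegative, and their sum is the duality gap $\operatorname{Gap}(z)$. A strategy is *optimal* if its exploitability is zero. We abbreviate the gap at global round $t$ to $\operatorname{Gap}_t$.

## 3 Algorithm

Both algorithms first replace each payoff $R$ by $(R+2)/3$, which divides all exploitabilities by three. For the upper bounds we therefore assume that payoffs lie in $[1/3,1]$.

**Phase structure.** Phase $k=0,1,\ldots$ has accuracy $\varepsilon=2^{-k}$. It begins with a *baseline* $b=(p,q)$, which is played, and a *reference pair* $\bar z$, which is to be improved. The two coincide in our first algorithm. Define the relative slack
$$\sigma_a(z,\varepsilon)=1+f_a(z)^-/\varepsilon.$$
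We say that $b$ *covers* $(\bar z,\varepsilon)$ with constant $\Gamma$ if
$$\operatorname{Gap}(\bar z)\le\varepsilon\quad\text{and}\quad b_a\,\sigma_a(\bar z,\varepsilon)\ge\frac1{\Gamma d}\quad\text{for all }a.\tag{1}$$
An action may thus be played rarely only if it is clearly bad. The uniform pair covers itself at $\varepsilon=1$ with constant one.

**Phase parameters.** For a sufficiently large universal constant $C_0$, set
$$L=C_0\Big(k+\log\frac{2d}\delta\Big),\qquad \xi=L^{-2},\qquad \lambda=\varepsilon L^{-4},\qquad \Lambda=L^8,$$
$$D=\frac{8\Lambda^2d}{\bar\kappa},\qquad N=\Big\lceil\frac{DL^{10}}{\lambda^2}\Big\rceil,\qquad \alpha=\frac1N.$$
We will maintain (1) with constant $\Lambda$. The next four paragraphs describe the *refinement* procedure, whose rounds are indexed locally by $t=0,1,\ldots$.

**Symmetrization.** Following Gale, Kuhn and Tucker (1950), add a coordinate $0$ to the actions, giving $n=2d+1$ coordinates. For $W=(X,Y,\tau)\in\mathbb R^n$, define
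$$(MW)_i=\tau-(AY)_i,\qquad (MW)_j=(A^\top X)_j-\tau,\qquad (MW)_0=\sum_jY_j-\sum_iX_i.$$
The matrix $M$ is skew-symmetric with entries in $[-1,1]$. Give action $a$ the scale $m_a=\min\{1,\Lambda d\,b_a\}$, and set $m_0=1$.

**Played strategies.** The learner keeps weights $\omega_t$ and their accumulation $w_t$, with
$$\omega_0=\mathbf 1/n,\qquad w_0=0,\qquad w_{t+1}=w_t+\alpha\omega_t.$$
Put $u_{t,a}=m_a\omega_{t,a}$ and $W_{t,a}=m_aw_{t,a}$, and write $W_t=(X_t,Y_t,\tau_t)$. The played pair $z_t=(x_t,y_t)$ is
$$x_t=\frac{p+\kappa\xi X_t}{1+\kappa\xi|X_t|},\qquad y_t=\frac{q+\kappa\xi Y_t}{1+\kappa\xi|Y_t|}.\tag{2}$$
When $\kappa=0$, the baseline is played throughout.

**Exponential weights with inflow.** After observing $(I,J,R)$, form the following unbiased estimate of $Mu_t$:
$$\widehat g_{t,i}=u_{t,0}-\frac{\mathbf 1\{I=i\}R\,u_{t,J}}{x_{t,I}\,y_{t,J}},\qquad
\widehat g_{t,j}=\frac{\mathbf 1\{J=j\}R\,u_{t,I}}{x_{t,I}\,y_{t,J}}-u_{t,0},\qquad \widehat g_{t,0}=(Mu_t)_0.$$
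Update all $n$ coordinates by
$$r_{t,a}=\frac{\omega_{t,a}}{1/n+w_{t,a}},\qquad h_{t,a}=\frac{m_a\widehat g_{t,a}}\lambda+L-r_{t,a},\qquad
\omega_{t+1,a}=\omega_{t,a}\exp(\alpha h_{t,a})+\frac\alpha n.\tag{3}$$
The term $-r_{t,a}$ is the ratio correction, the term $L$ keeps the unnormalized weights from dying out, and $\alpha/n$ is the inflow.

**Termination.** Refinement *completes* at the first index $T$ with $|w_T|\ge1$ or $T=N$. It returns a pair $z^+$ and a value estimate $\widehat v$, defined by
$$\widehat z=\Big(\frac{X_T}{|X_T|},\frac{Y_T}{|Y_T|}\Big),\qquad \beta=\frac12-3\xi,\qquad z^+=\beta\bar z+(1-\beta)\widehat z,\qquad \widehat v=\frac{\tau_T}{|Y_T|}.$$

**Monitoring the gap.** To *measure the baseline*, play $b$ for a prescribed number of rounds and average $R\,\mathbf 1\{a\text{ is played}\}/b_a$ for each action $a$. This estimates $Aq$ and $A^\top p$.

During refinement, $\alpha\sum_{s<t}\widehat g_s$ estimates $MW_t$. Since $\tau_t$ is known, it also estimates $AY_t$ and $A^\top X_t$. Combining these estimates according to (2) gives estimates of $A^\top x_t$ and $Ay_t$. Let $\widehat G_t$ be the maximum entry of the first minus the minimum entry of the second.

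> **Algorithm 1. Self-play with overshoot $\kappa$**
>
> Let $b$ be uniform. For $k=0,1,\ldots$:
> 1. Measure the baseline for $N$ rounds.
> 2. Run refinement with $\bar z=b$. Before playing $z_t$, test whether $\widehat G_t\le\varepsilon/2-8\lambda$. If so, set $b\leftarrow z_t$ and end the phase.
> 3. If refinement completes, set $b\leftarrow z^+$.

> **Algorithm 2. Self-play that is monotone for each player**
>
> Let $\kappa=0$, and let $b=\bar z$ be uniform. For $k=0,1,\ldots$:
> 1. Run refinement to completion, obtaining $z^+=(x^+,y^+)$ and $\widehat v$.
> 2. Measure the baseline for $\lceil\Lambda dL^3/\varepsilon^3\rceil$ rounds. Estimate $\operatorname{Expl}(p)$ and $\operatorname{Expl}(q)$ using $\widehat v$ in place of $v$.
> 3. If the estimate for $p$ is at least $3\varepsilon/4$, set $p\leftarrow x^+$. Treat $q$ and $y^+$ likewise. Set $\bar z\leftarrow z^+$.

**Comparison with prior algorithms.** Like Zhang's algorithm, ours need $\mathcal O(d)$ time and memory per round and no shared randomness. Zhang moves the played pair gradually to the improved pair. We stay near the baseline and then switch in one step.

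For $\kappa=0$, the played pair changes only $\mathcal O(\log t)$ times in $t$ rounds, as in Hait et al. (2026). In that case Algorithm 1 improves their bound by a factor of $d$, up to logarithms.

## 4 Theoretical Guarantees and Analysis

### 4.1 Last-iterate Guarantees

In this subsection, $s$ and $t$ are global round indices and $C$ is a universal constant. We have not optimized logarithmic factors, which are larger than Zhang's.

**Theorem 1 (Convergence with bounded overshoot).** *Let $\kappa\in[0,1]$ and $\delta\in(0,1)$. In every game, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $1\le s\le t$,*
$$\operatorname{Gap}_t\le(1+\kappa)\operatorname{Gap}_s,\qquad \operatorname{Gap}_t\le C\sqrt{\frac d{\bar\kappa t}}\,\log^{17}\frac{2dt}\delta.$$

The matching lower bound needs only the comparison with the first round. It also allows the algorithm to know $t$ and to use extra randomness.

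**Theorem 2 (The cost of bounded overshoot).** *Let $d\ge32$ and $\kappa\in[0,1]$. Suppose that in every game, with probability at least $7/8$, an algorithm satisfies $\operatorname{Gap}_s\le(1+\kappa)\operatorname{Gap}_1$ for all $s$. Then for every $t$ there is a game in which, with probability at least $1/2$,*
$$\operatorname{Gap}_t\ge\min\Big\{\frac18,\ \frac1{272}\sqrt{\frac d{\bar\kappa t}}\Big\}.$$

A nonincreasing gap still lets one player deteriorate while the other improves. The next theorem excludes this.

**Theorem 3 (Monotone convergence for each player).** *Let $\delta\in(0,1)$. In every game, with probability at least $1-\delta$, the sequences $\operatorname{Expl}(x_t)$ and $\operatorname{Expl}(y_t)$ of Algorithm 2 are both nonincreasing, and for all $t\ge1$,*
$$\operatorname{Gap}_t\le C\Big(\frac d{\sqrt t}+\Big(\frac dt\Big)^{1/3}\Big)\log^{17}\frac{2dt}\delta.$$

Both terms are necessary under a much weaker requirement, which is implied by any finite multiplicative limit on each player's overshoot.

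**Theorem 4 (The cost of protecting each player).** *Let $d\ge32$, and let $B$ be a deterministic positive function. Consider an algorithm with a fixed first pair. Suppose that in every game each of the following holds with probability at least $7/8$:*

*(i) a player whose first strategy is optimal plays only optimal strategies;*

*(ii) $\operatorname{Gap}_t\le B(t)$ for all $t$.*

*Then, for every $t\ge2$,*
$$B(t)\ge\min\Big\{\frac18,\frac d{34\sqrt t}\Big\}\qquad\text{and}\qquad B(t)\ge\min\bigg\{\frac14,\ \frac1{28}\sqrt{\frac d{\sum_{s<t}B(s)}}\bigg\}.$$
*In particular, $\limsup_{t\to\infty}B(t)\,(t/d)^{1/3}\ge1/11$.*

The second inequality says that fast early convergence limits later accuracy. A player who improves must stop using the actions that its opponent needs to observe in order to improve safely.

### 4.2 Theoretical Analysis

We outline the upper bounds here and prove them in Appendix A. Appendix B proves the lower bounds.

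Fix a phase, condition on the preceding history, and assume (1) with constant $\Lambda$. Write $\sigma_a=\sigma_a(\bar z,\varepsilon)$ and $\sigma_0=1$, so that $1/m_a\le\sigma_a$. Let $T$ be the number of refinement rounds executed, whether or not refinement completes.

**Lemma 5 (Interval bound).** *With probability at least $1-(2n+2)\exp(-L)$, the following hold for all $n$ coordinates $a$ and all $0\le s\le t\le T$:*
$$\frac{m_a}\lambda\big(M(W_t-W_s)\big)_a+L\alpha(t-s)+\frac\alpha{4n}\sum_{l=s}^{t-1}\frac1{\omega_{l,a}}\le\frac L2,\tag{4}$$
$$|\omega_t|\le3L,\qquad |w_t|\le2,\qquad \Big|\alpha\sum_{l<t}\widehat g_{l,a}-(MW_t)_a\Big|\le\lambda\sigma_a.\tag{5}$$

The first term in (4) controls exploitability, the second forces progress, and the third yields coverage. We work on this event for the rest of the section, starting with the first term.

**Lemma 6 (Every increment is nearly optimal).** *For $s\le t\le T$, write $W_t-W_s=(X,Y,\tau)$, and put $\zeta=L\lambda$. Then $\tau$ is within $3\zeta$ of both $v|X|$ and $v|Y|$, and*
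$$(A^\top X)_j-v|X|\le4\zeta\sigma_j,\qquad v|Y|-(AY)_i\le4\zeta\sigma_i.\tag{6}$$

The error is larger for actions with large slack. Mixing with the reference pair absorbs it, and the inflow restores the coverage lost in that mixture.

**Lemma 7 (The refined pair).** *If refinement completes, then $\operatorname{Gap}(z^+)\le(1/2-\xi)\varepsilon$, and $z^+$ covers $(z^+,\varepsilon/2)$ with constant $L^7$. Moreover,*
$$\sigma_a(z^+,\varepsilon/2)\ge(1-8\xi)\sigma_a\quad\text{for every action }a,\qquad|\widehat v-v|\le\varepsilon/8.$$

The new coverage constant does not depend on the old one, so it does not compound across completed phases. The slack inequality shows that an old baseline continues to cover newer reference pairs, as Algorithm 2 requires.

It remains to control the intermediate pairs of Algorithm 1.

**Lemma 8 (The played pairs).** *Suppose that $b=\bar z$ and that the baseline measurement has error at most $\lambda\sigma_a$ at each action. For all $s\le t\le T$ with $|w_t|<1$:*

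*(i) $\operatorname{Gap}(z_t)\le\operatorname{Gap}(z_s)+\kappa\varepsilon/8$;*

*(ii) $|\widehat G_t-\operatorname{Gap}(z_t)|\le8\lambda$;*

*(iii) $z_{t,a}\,\sigma_a(z_t,\varepsilon/2)\ge(1-2\xi)\,b_a\sigma_a$ for every action $a$.*

By (ii), the algorithm only moves away from pairs with gap at least $\varepsilon/4$. This turns the additive bound (i) into the multiplicative bound of Theorem 1. Part (iii) preserves coverage when a phase ends early.

## 5 Related Work

**Last-iterate convergence.** The closest works are Zhang (2026) and Hait et al. (2026). Neither bounds the current gap in terms of earlier gaps. Playing an average of auxiliary strategies follows Cai et al. (2025). The ratio correction and the retained baseline come from Zhang. Condition (1) is a version of the low-variance condition of Agarwal et al. (2014), which Hait et al. obtain through a log-barrier.

Our inflow is an unnormalized form of fixed share (Herbster and Warmuth, 1998), whose interval guarantees are classical. The use of skew-symmetry to control total weight goes back to Grigoriadis and Khachiyan (1995).

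**Monotone and safe learning.** The anytime double oracle method of McAleer et al. (2022) has nonincreasing exploitability when exact payoffs and best responses are available. Our lower bounds concern the cost of acquiring that information through play.

Accepting a new policy only when it is certified to be better is familiar from safe policy improvement (Thomas et al., 2015) and monotone learning (Bousquet et al., 2022). Conservative bandits (Wu et al., 2016) constrain cumulative reward relative to a fixed baseline, and also incur a cost inversely proportional to the tolerance. Müller et al. (2025) study exploiting a suboptimal opponent while risking little relative to minimax play. Our constraints apply to every round of self-play, including the rounds that collect the data.

## 6 Conclusion

Monotone improvement separates games from bandits even when actions are observed. A nonincreasing gap costs a factor $\sqrt d$ in the rate, and an overshoot $\kappa\ge1/d$ reduces that factor to $\kappa^{-1/2}$. Monotonicity for each player lowers the anytime exponent to $1/3$. All these rates are tight up to logarithms. Theorem 4 uses the fixed first pair of the model, and we leave open whether a randomized first pair changes its conclusion.

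## References

- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.
- O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, U. Stemmer. Monotone learning. COLT, 2022.
- Y. Cai, H. Luo, C.-Y. Wei, W. Zheng. From average-iterate to last-iterate convergence in games: A reduction and its applications. 2025.
- D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.
- D. Gale, H. Kuhn, A. Tucker. On symmetric games. Contributions to the Theory of Games I, 1950.
- M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. Operations Research Letters, 1995.
- S. Hait, P. Li, H. Luo, M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.
- M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.
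- S. McAleer, K. Wang, J. Lanier, M. Lanctot, P. Baldi, T. Sandholm, R. Fox. Anytime PSRO for two-player zero-sum games. 2022.
- A. Müller, J. Schneider, S. Skoulakis, L. Viano, V. Cevher. Best of both worlds: Regret minimization versus minimax play. arXiv:2502.11673, 2025.
- P. Thomas, G. Theocharous, M. Ghavamzadeh. High confidence policy improvement. ICML, 2015.
- Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. ICML, 2016.
- Y. Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656, 2026.

## A Proofs of the upper bounds

Numerical inequalities below use that $L\ge C_0$ is large. We use Freedman's (1975) inequality in the following form. If a martingale starts at zero, has increments at most $c$ in absolute value, and has total conditional variance at most $V$, then
$$\mathbb P\Big(\max_t|Z_t|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2V+2cx/3}\Big).$$

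### A.1 The interval bound

*Proof of Lemma 5.* Write $\mathbb E_t$ for expectation given the history before refinement round $t$, and put $K_t=\sum_a\omega_{t,a}r_{t,a}$.

**Moments.** In an executed round, $|w_t|<1$. Since $b_a\ge m_a/(\Lambda d)$ and $\xi\ge1/\Lambda$, equation (2) gives
$$z_{t,a}\ge\frac{m_a}{2\Lambda}\Big(\frac1d+\kappa w_{t,a}\Big)\ge\frac{m_a\bar\kappa}{4\Lambda}\Big(\frac1n+w_{t,a}\Big).$$
Hence $m_a/z_{t,a}\le2\Lambda d$ and $u_{t,a}/z_{t,a}\le4\Lambda r_{t,a}/\bar\kappa$. Up to sign, the random part of $m_i\widehat g_{t,i}$ therefore lies in $[0,D\|r_t\|_\infty]$. Its second moment is at most
$$\frac{m_i^2}{x_{t,i}}\sum_j\frac{u_{t,j}^2}{y_{t,j}}\le DK_t.$$
The same bounds hold for columns, and coordinate $0$ has no noise.

Call an index $t$ *regular* if
$$|\omega_t|+\alpha\sum_{s<t}K_s\le3L\qquad\text{and}\qquad\|r_t\|_\infty\le L^2/\lambda.$$
Index $0$ is regular. Let $\theta$ be the first irregular index, or $T$ if there is none. Then $\alpha\sum_{s<\theta}K_s\le3L+3\alpha L^3/\lambda\le4L$, and $|w_\theta|\le1+3\alpha L\le2$.

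For $s<\theta$ we have $\|Mu_s\|_\infty\le3L$, and so
$$-\frac{2L^2}\lambda\le\mathbb E_sh_{s,a}\le\frac{4L}\lambda,\qquad |\alpha h_{s,a}|\le2L^{-8},\qquad \alpha^2\mathbb E_sh_{s,a}^2\le V_s:=\frac{\alpha^2(4L^4+DK_s)}{\lambda^2}.\tag{7}$$
Since $\alpha\theta\le1$ and $\alpha\le\lambda^2/(DL^{10})$, we have $\sum_{s<\theta}V_s\le5L^{-6}$.

Put $Q_s=\sum_a\omega_{s,a}(\exp(\alpha h_{s,a})-1)$, so that $|\omega_{s+1}|=|\omega_s|+Q_s+\alpha$. Skew-symmetry gives $\sum_a\omega_{s,a}m_a(Mu_s)_a=0$. For $|x|\le1$ we have $\exp(x)\le1+x+x^2$ and $|\exp(x)-1|\le2|x|$. Consequently,
$$\mathbb E_sQ_s\le\alpha(L|\omega_s|-K_s)+3LV_s,\qquad \mathbb E_sQ_s^2\le36L^2V_s,\qquad|Q_s|\le12L^{-7}.$$

**Concentration.** Apply Freedman's inequality to the $n+1$ martingales
$$Z_{t,a}=\alpha\sum_{s<t\wedge\theta}(h_{s,a}-\mathbb E_sh_{s,a}),\qquad Z_t^*=\sum_{s<t\wedge\theta}(Q_s-\mathbb E_sQ_s).$$
Each has total conditional variance at most $180L^{-4}$ and increments at most $24L^{-7}$. With the probability stated in the lemma, all of them remain in $[-1/4,1/4]$. Assume this event.

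**Every index is regular.** Summing the weight increments gives
$$|\omega_\theta|+\alpha\sum_{s<\theta}K_s\le1+\alpha\theta+L|w_\theta|+15L^{-5}+\tfrac14\le3L.$$

For the ratios, let $\Delta=\lambda/(8L)$. If $s\le\theta$ and $\alpha(\theta-s)\le\Delta$, then (7) gives $\alpha\sum_{l=s}^{\theta-1}h_{l,a}\le1$. Unrolling (3) shows that, for all such $s$,
$$\omega_{\theta,a}\le3(\omega_{s,a}+1/n).$$
If $\alpha\theta\le\Delta$, take $s=0$ to obtain $r_{\theta,a}\le6$. Otherwise, multiply by $\alpha$ and sum over the last $\lfloor\Delta/\alpha\rfloor$ indices $s<\theta$. This gives $(\Delta/2)\,\omega_{\theta,a}\le3(w_{\theta,a}+1/n)$, so $r_{\theta,a}\le48L/\lambda$.

Thus $\theta$ is regular, which means that $\theta=T$. The first two bounds in (5) follow. The third holds because its left side equals $\lambda|Z_{t,a}|/m_a$.

**The interval inequality.** The inflow ensures $\omega_{l,a}\ge\alpha/n$. Together with $|\alpha h_{l,a}|\le1/2$, this yields
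$$\log\frac{\omega_{l+1,a}}{\omega_{l,a}}=\alpha h_{l,a}+\log\Big(1+\frac{\alpha\exp(-\alpha h_{l,a})}{n\omega_{l,a}}\Big)\ge\alpha h_{l,a}+\frac\alpha{4n\omega_{l,a}}.$$
Since $\alpha r_{l,a}\le1$, we also have
$$\alpha r_{l,a}\le2\log(1+\alpha r_{l,a})=2\log\frac{1/n+w_{l+1,a}}{1/n+w_{l,a}}.$$
Sum these inequalities over $s\le l<t$, and use $W_t-W_s=\alpha\sum_{l=s}^{t-1}u_l$ and $|Z_{t,a}-Z_{s,a}|\le1/2$. The left side of (4) is at most
$$\log(3LnN)+2\log(1+2n)+\tfrac12=\mathcal O(\log d+k+\log L).$$
This is at most $L/2$ when $C_0$ is large. ∎

### A.2 Increments

*Proof of Lemma 6.* Write $\bar z=(\bar x,\bar y)$. Since $f_a(\bar z)\le\varepsilon$, we have $\sigma_a\le2-f_a(\bar z)/\varepsilon$. For any nonnegative vectors $X$ and $Y$, it follows that
$$\sum_iX_i\sigma_i\le2|X|+\frac{X^\top A\bar y-v|X|}\varepsilon,\qquad \sum_jY_j\sigma_j\le2|Y|+\frac{v|Y|-\bar x^\top AY}\varepsilon.\tag{8}$$
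In particular, $\sigma$ has mean at most $2$ under an optimal strategy, and at most $3$ under $\bar x$ or $\bar y$.

For the increment $(X,Y,\tau)$, inequality (4) gives
$$\tau-(AY)_i\le\zeta\sigma_i,\qquad (A^\top X)_j-\tau\le\zeta\sigma_j,\qquad|Y|\le|X|+\zeta.\tag{9}$$
Averaging the first two inequalities under optimal strategies yields
$$v|X|-2\zeta\le\tau\le v|Y|+2\zeta.$$
The third inequality and $0<v\le1$ then place $\tau$ within $3\zeta$ of both $v|X|$ and $v|Y|$. Substituting into (9) and using $\sigma_a\ge1$ proves (6). ∎

### A.3 The refined pair

*Proof of Lemma 7.* Write $W=W_T=(X,Y,\tau)$.

**Total weight.** Since $W>0$ and $W^\top MW=0$, some coordinate has $(MW)_a\ge0$. For this coordinate, (4) gives $\alpha T\le1/2$. Refinement therefore stopped because $|w_T|\ge1$, and (5) gives $\alpha T\ge1/(3L)$.

Combining $1/m_a\le\sigma_a$ with (6) and (8), we obtain
$$1\le|w_T|\le\sum_iX_i\sigma_i+\sum_jY_j\sigma_j+\tau\le2|X|+3|Y|+27\zeta/\varepsilon.$$
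Here $\zeta/\varepsilon=L^{-3}$. Since $v\ge1/3$, Lemma 6 also shows that $|X|$ and $|Y|$ differ by at most $18\zeta$. Hence both lie in $[1/6,2]$, and $|\widehat v-v|\le18\zeta\le\varepsilon/8$.

**Gap and slack.** By (6), $f_a(\widehat z)\le24\zeta\sigma_a\le\xi\varepsilon\sigma_a$. Therefore
$$f_a(z^+)\le\beta f_a(\bar z)+\xi f_a(\bar z)^-+\xi\varepsilon.\tag{10}$$
Since $\xi\le\beta$, maximizing over each player's actions gives $\operatorname{Gap}(z^+)\le\beta\varepsilon+2\xi\varepsilon=(1/2-\xi)\varepsilon$.

Put $\sigma_a^+=\sigma_a(z^+,\varepsilon/2)$. If $f_a(\bar z)\ge0$, then $\sigma_a=1\le\sigma_a^+$. Otherwise (10) gives
$$\sigma_a^+\ge1-2\xi+(1-8\xi)f_a(\bar z)^-/\varepsilon\ge(1-8\xi)\sigma_a.$$

**Coverage.** The definition of $z^+$ gives
$$-(1-\beta)f_a(\widehat z)=-f_a(z^+)+\beta f_a(\bar z)\le\varepsilon\sigma_a^+/2,$$
so $f_a(\widehat z)^-\le\varepsilon\sigma_a^+$. By Lemma 6 and $|X|,|Y|\le2$, every action then satisfies $-(MW)_a\le2\varepsilon\sigma_a^++3\zeta$.

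The Cauchy–Schwarz inequality gives
$$\alpha\sum_{l<T}\frac1{\omega_{l,a}}\ge\frac{(\alpha T)^2}{w_{T,a}}\ge\frac1{9L^2w_{T,a}}.$$
Insert this into (4) and divide by $m_a$:
$$\frac1{36nL^2W_a}\le\frac{L\sigma_a}2+\frac{2\varepsilon\sigma_a^++3\zeta}\lambda\le3L^4\sigma_a^+.$$
Finally, $z_a^+\ge W_a/4$, so $z_a^+\sigma_a^+\ge1/(432nL^6)\ge1/(L^7d)$. ∎

### A.4 The played pairs

*Proof of Lemma 8.* We treat rows, since columns are symmetric. Put $c_t=1+\kappa\xi|Y_t|\in[1,1+\xi]$. Equations (2) and (6) give
$$c_tf_i(z_t)\le c_sf_i(z_s)+4\kappa\xi\zeta\sigma_i.\tag{11}$$
If $\sigma_i>2$, then $f_i(z_0)=f_i(b)\le-\varepsilon\sigma_i/2$, and (11) yields $f_i(z_t)\le-\varepsilon\sigma_i/5$. The largest advantage is nonnegative, so every best response to $y_t$ has $\sigma_i\le2$.

Apply (11) to such a response. Since $c_s\le c_t$,
$$\operatorname{Expl}(y_t)\le\operatorname{Expl}(y_s)+8\kappa\xi\zeta.$$
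Adding the corresponding bound for $x_t$ proves (i).

By (5) and the measurement hypothesis, the estimate of $(Ay_t)_i$ has error at most $2\lambda\sigma_i$. For the analysis, subtract this estimate from $v$ to obtain an estimated advantage. A row with $\sigma_i>2$ has estimated advantage below $-\varepsilon/5$, whereas a best response has estimated advantage at least $-4\lambda$. Both the true and the estimated maximum are therefore attained among rows with $\sigma_i\le2$, and they differ by at most $4\lambda$. Adding the two players' bounds proves (ii).

For (iii), note that $z_{t,i}\ge(1-\xi)b_i$. Equation (11) with $s=0$ and $c_t\le2$ gives
$$f_i(z_t)^-\ge\tfrac12\big(f_i(b)^--4\zeta\sigma_i\big).$$
Thus $\sigma_i(z_t,\varepsilon/2)\ge(1-4\zeta/\varepsilon)\sigma_i\ge(1-\xi)\sigma_i$. Multiplying the two bounds proves (iii). ∎

### A.5 The global guarantees

Attach a subscript $k$ to the parameters of phase $k$. For large $C_0$, we have $\sum_k\xi_k\le1/16$, and hence
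$$\prod_k(1-8\xi_k)\ge\tfrac12.\tag{12}$$

By Freedman's inequality, measuring the baseline for $N'$ rounds has error at most
$$2\sqrt{\frac L{N'b_a}}+\frac{2L}{N'b_a}$$
at every action $a$, with probability at least $1-4d\exp(-L)$. Under (1) with constant $\Lambda$, we have $1/b_a\le\Lambda d\sigma_a$ and $\sigma_a\le2/\varepsilon$. The error is therefore at most $\lambda\sigma_a$ in Algorithm 1, and at most $\varepsilon/8$ in Algorithm 2.

Given coverage at the start of phase $k$, this event and the event of Lemma 5 both hold except with probability at most $\delta2^{-k-1}$. The inductions below show that coverage holds until one of these events first fails. Hence all of them hold with probability at least $1-\delta$.

*Proof of Theorem 1.* We first check that $b$ covers $(b,\varepsilon_k)$ at the start of each phase. Initially the constant is one. After a completed refinement, it is $L_k^7$ by Lemma 7. After an early exit, Lemma 8(ii) gives gap at most $\varepsilon_k/2$, and Lemma 8(iii) multiplies the constant by at most $(1-2\xi_k)^{-1}$. By (12), the constant in phase $k$ is at most $2L_k^7\le\Lambda_k$.

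Every pair played during refinement has failed the exit test, so its gap exceeds
$$\varepsilon_k/2-16\lambda_k\ge(1/2-\xi_k)\varepsilon_k\ge\varepsilon_k/4.$$
If refinement completes, this includes $z_0=b$, and so $z^+$ has a smaller gap than every pair played in the phase.

List the pairs played in phase $k$, followed by the next baseline. By the preceding observation and Lemma 8(i), the gap of any entry exceeds that of any earlier entry by at most $\kappa\varepsilon_k/8$.

Now fix global rounds $s<t$. If the played pair does not change between them, there is nothing to prove. Otherwise, its first change directly follows a refinement round of some phase $k$. The pair of round $s$ was played in that refinement round, so $\operatorname{Gap}_s\ge\varepsilon_k/4$. Chaining through the later phases gives
$$\operatorname{Gap}_t\le\operatorname{Gap}_s+\sum_{l\ge k}\kappa\varepsilon_l/8\le(1+\kappa)\operatorname{Gap}_s.$$

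For the rate, suppose that round $t$ belongs to phase $k$. Then $\operatorname{Gap}_t\le9\varepsilon_k/8$, and
$$t\le2\sum_{l\le k}N_l=\mathcal O\Big(\frac{dL_k^{34}}{\bar\kappa\varepsilon_k^2}\Big).$$
Phase $l$ lasts at least $4^l$ rounds. Thus $k\le1+\log_4t$ and $L_k=\mathcal O(\log(2dt/\delta))$. Solving for $\varepsilon_k$ proves the rate. ∎

*Proof of Theorem 3.* Let $\bar z^k$ be the reference pair of phase $k$. Inductively, Lemma 7 gives $\operatorname{Gap}(\bar z^k)\le\varepsilon_k$.

Each component of the baseline comes from some $\bar z^l$ with $l\le k$, and $\bar z^l$ covers $(\bar z^l,\varepsilon_l)$ with constant at most $L_k^7$. Lemma 7 and (12) give
$$\sigma_a(\bar z^k,\varepsilon_k)\ge\tfrac12\sigma_a(\bar z^l,\varepsilon_l).$$
The baseline therefore covers $(\bar z^k,\varepsilon_k)$ with constant $2L_k^7\le\Lambda_k$, which continues the induction.

Each exploitability is estimated within $\varepsilon_k/4$. A replaced strategy thus had exploitability at least $\varepsilon_k/2$, while its replacement has exploitability at most $\operatorname{Gap}(z^+)<\varepsilon_k/2$. No other changes occur, so both sequences are nonincreasing.

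A retained strategy has exploitability at most $\varepsilon_k=2\varepsilon_{k+1}$. Hence the gap throughout each phase $k$ is at most $4\varepsilon_k$. A round $t$ of that phase satisfies
$$t=\mathcal O\big(d^2L_k^{34}/\varepsilon_k^2+dL_k^{11}/\varepsilon_k^3\big).$$
As before, $L_k=\mathcal O(\log(2dt/\delta))$. One of the two terms accounts for at least half of this bound, and solving for $\varepsilon_k$ in either case proves the rate. ∎

## B Proofs of the lower bounds

All games below have entries in $[-3/4,3/4]$ and payoffs in $\{-1,1\}$. We write $(p,q)$ for the first played pair and $\mathbb P_l$ for probability in game $A^l$. Any extra randomness is included in the initial history.

**Lemma 9 (Change of measure).** *Let $S\le t$ be a random round such that $\{S=s\}$ is determined by the history before round $s$. Let $E_1,\ldots,E_H$ be events determined by the history before round $S$. Suppose that $H^{-1}\sum_l\mathbb P_0(E_l)\ge3/4$ and that, on every history,*
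$$\frac1H\sum_{l=1}^H\sum_{s<S}\sum_{i,j}x_{s,i}\,y_{s,j}\,(A^l_{ij}-A^0_{ij})^2\le\frac1{96}.\tag{13}$$
*Then $\mathbb P_l(E_l)\ge5/8$ for some $l$.*

*Proof.* For sign variables with means $\mu,\nu\in[-3/4,3/4]$, the relative entropy is at most $(\mu-\nu)^2/(1-\nu^2)\le3(\mu-\nu)^2$. By the chain rule, the divergences $\mathrm{KL}(\mathbb P_0\|\mathbb P_l)$ of the stopped histories average at most $1/32$. Pinsker's and Jensen's inequalities bound the average total variation distance by $1/8$. ∎

### B.1 Bounded overshoot

*Proof of Theorem 2.* The law of the first pair does not depend on the game. Relabel the columns so that $\mathbb Eq_1\le1/d$, and set
$$\gamma=\min\Big\{\frac14,\frac1{136}\sqrt{\frac d{\bar\kappa t}}\Big\}.$$
Let $A^0$ have first column $\gamma\mathbf 1$ and all other entries zero. For $l=1,\ldots,d$, obtain $A^l$ by changing entry $(l,1)$ to $-\gamma$. In $A^l$,
$$\operatorname{Gap}_s=\gamma\big(\max\{1-2x_{s,l},0\}+y_{s,1}\big).$$
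Since $\operatorname{Gap}_1\le\gamma(1+q_1)$, the overshoot constraint implies
$$y_{s,1}\le2x_{s,l}+\kappa+2q_1\quad\text{for all }s.\tag{14}$$

Let $S$ be the first round with $y_{s,1}>48\bar\kappa$, capped at $t$, and let
$$E_l=\{q_1\le16/d,\ x_{S,l}\le8/d\}.$$
The first condition has probability at least $15/16$, and the second fails for at most $d/8$ rows. Thus the average of $\mathbb P_0(E_l)$ is at least $3/4$. The left side of (13) is at most $192\gamma^2\bar\kappa t/d\le1/96$.

By Lemma 9, there is an $l$ for which $E_l$ and (14) hold together with $\mathbb P_l$-probability at least $5/8-1/8=1/2$. On this event, $y_{S,1}\le48\bar\kappa$, so $S=t$. Hence $\operatorname{Gap}_t\ge\gamma(1-16/d)\ge\gamma/2$. ∎

### B.2 Protecting each player

*Proof of Theorem 4.* The law of the first $t$ rounds is continuous in the matrix with respect to total variation. Hence, if (i) forces a fixed event of these rounds to have probability at least $7/8$ in arbitrarily small perturbations of a game, the same bound holds in that game. We use this observation twice.

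**First inequality.** Relabel so that $q_1\le1/d$, and put $\gamma=\min\{1/4,d/(17\sqrt t)\}$. Again let $A^0$ have first column $\gamma\mathbf 1$ and all other entries zero. Choose $H=\lfloor d/2\rfloor$ disjoint pairs of rows, and obtain $A^l$ by setting the two rows of pair $l$ to zero. This game has value zero, and $\operatorname{Expl}(x)$ equals $\gamma$ times the mass of $x$ outside pair $l$.

Perturb $A^l$ by replacing its two zero rows with $\pm\eta(e_1-q_1\mathbf 1)^\top$, where $\eta>0$ is small and $e_1$ is the first basis vector. In the perturbed game, a column strategy $y$ guarantees exactly $-\eta|\langle y,e_1\rangle-q_1|$. It is therefore optimal precisely when its first coordinate equals $q_1$. In particular, $q$ is optimal. Applying (i) and letting $\eta\to0$ gives
$$\mathbb P_l(y_{s,1}=q_1\text{ for all }s\le t)\ge7/8.\tag{15}$$

Let $S$ be the first round with $y_{s,1}\ne q_1$, capped at $t$. Let $E_l$ be the event that $x_S$ gives pair $l$ mass at most $1/2$. At most one of these events fails, so their average probability is at least $3/4$. The left side of (13) is at most
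$$\gamma^2t/(dH)\le3\gamma^2t/d^2\le1/96.$$
By Lemma 9 and (15), some $A^l$ has $\operatorname{Gap}_t\ge\gamma/2$ with probability at least $1/2$. Condition (ii) then forces $B(t)\ge\gamma/2$.

**Second inequality.** Relabel so that $p_1\le1/d$, and put
$$h=p_1\mathbf 1-e_1,\qquad\gamma=\min\bigg\{\frac14,\frac1{28}\sqrt{\frac d{\sum_{s<t}B(s)}}\bigg\}.$$
Then $\langle p,h\rangle=0$ and $h_1\le-1/2$. Let $A^0$ have last column zero and every other column equal to $h/2$. For $l=1,\ldots,d-1$, obtain $A^l$ by adding $\gamma\mathbf 1$ to column $l$. All these games have value zero, because the last column is zero and the first row is nonpositive.

Perturb $A^0$ by replacing its last column with $-\eta h$. The worst-case loss of $x$ becomes
$$\max\{\langle x,h\rangle/2,\ -\eta\langle x,h\rangle\}.$$
Thus $x$ is optimal precisely when $\langle x,h\rangle=0$, and $p$ is optimal. Applying (i) and letting $\eta\to0$ gives $\mathbb P_0(\langle x_t,h\rangle=0)\ge7/8$.

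In $A^0$, we have $\operatorname{Expl}(y_s)\ge(1-y_{s,d})/4$. Let $S$ be the first round with $1-y_{s,d}>4B(s)$, capped at $t$. By (ii), $\mathbb P_0(S=t)\ge7/8$. The event
$$E=\{S=t,\ \langle x_t,h\rangle=0\}$$
therefore has $\mathbb P_0$-probability at least $3/4$. The left side of (13) is at most
$$\frac{4\gamma^2}{d-1}\sum_{s<t}B(s)\le\frac1{96}.$$
Lemma 9, with every $E_l$ equal to $E$, gives $\mathbb P_l(E)\ge5/8$ for some $l$. On $E$, column $l$ earns $\gamma$ against $x_t$ in $A^l$, so $\operatorname{Gap}_t\ge\gamma$. Condition (ii) forces $B(t)\ge\gamma$.

**The exponent.** Suppose that $B(s)\le\frac1{11}(d/s)^{1/3}$ for all large $s$. Then $B(t)\to0$, and
$$B(t)^2\sum_{s<t}B(s)\le\Big(\frac3{2\cdot11^3}+o(1)\Big)d<\frac d{28^2}$$
for large $t$. This contradicts the second inequality. ∎
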